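# A short convergence proof for compressive hard thresholding pursuit under a restricted isometry condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Compressive Hard Thresholding Pursuit (CHTP) selects $\beta\ge s$ indices, fits the data on them, prunes to $s$ indices and fits again. Geng, Zhou, Sun and Tang proved that its error decays geometrically, up to a term due to noise and lack of sparsity, when the restricted isometry constant satisfies $\delta_{2s+\beta}<(2+\sqrt{4+\sqrt5})^{-1/2}\approx0.4716$. We give a short, self-contained proof of their theorem from two elementary lemmas, each used twice. It needs neither the sharp error bound for the hard thresholding operator nor any quadratic inequality for the error. The same argument gives constants no larger than the original ones under the weaker condition $\delta_{2s+\beta}<(\sqrt6-\sqrt2)/2\approx0.5176$.

**Keywords:** compressive sensing; compressive hard thresholding pursuit; restricted isometry property; least squares; convergence analysis

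**Mathematics Subject Classification:** 90C26, 65F10, 15A29, 94A12.

## 1. Introduction

Given a matrix $A\in\mathbb R^{m\times N}$ and measurements $y\in\mathbb R^m$, sparse signal recovery is commonly modelled by the problem

$$\min_z\ \tfrac12\|y-Az\|^2\quad\text{s.t.}\quad \|z\|_0\le s, \tag{1.1}$$

where $\|\cdot\|$ is the Euclidean norm and $\|z\|_0$ counts the nonzero entries of $z$. Although (1.1) is hard in general, many methods succeed when $A$ has the restricted isometry property (RIP). Among them are $\ell_1$ minimization [1], compressive sampling matching pursuit [2], subspace pursuit (SP) [3], iterative hard thresholding [4] and hard thresholding pursuit (HTP) [5].

This paper concerns CHTP, an extension of HTP due to Geng, Zhou, Sun and Tang [6]. Their main result [6, Theorem 3.1] is an RIP-based error bound. Its proof solves three quadratic inequalities for unknown errors. It also relies on the sharp bound for hard thresholding, with constant $(\sqrt5+1)/2$, from Zhao and Luo [7, Lemma 2.2] (see also Shen and Li [8]). The closest other argument that we know is the analysis of SP by Song, Xia and Liu [9]. They follow the part of the signal missed by each selected set and obtain the condition $\delta_{3s}<\sqrt{\sqrt5-2}\approx0.4859$. As in [6], the noise is carried through inequalities with the unknown error on both sides, and the pieces are recombined by an auxiliary numerical inequality.

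We also follow the missed part of the signal, and we shorten the analysis in two ways. First, least squares on a fixed support is linear in the data, so the noise can be split off before any estimate is made. Every bound is then explicit, and the bounds are simply composed. Second, a wrong index in the final support has passed both selections of the iteration. The set of such indices can therefore serve as a single comparison set for both. This also shows that the worst-case factors of the two selections do not occur together, which improves the RIP bound.

The basic ingredients are known. The equal-cardinality selection estimate and the noiseless least squares estimate are due to Foucart [5]. The comparison of mean squares over sets of different sizes is used in [8], and a related bound appears in [10]. Least squares solutions are split into signal and noise parts in [2, 3]. Our contribution is the way these ingredients are combined, in particular the common comparison set, which we have not seen elsewhere. Everything needed is proved below.

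For $V\subseteq\{1,\dots,N\}$, we write $|V|$ for its size and $\overline V$ for its complement. The vector $z_V$ agrees with $z$ on $V$ and vanishes elsewhere, and $A_V$ consists of the columns of $A$ indexed by $V$. The set $\mathcal L_k(z)$ consists of exactly $k$ indices at which $|z_i|$ is largest.

Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4 compares the constants numerically.

## 2. Compressive Hard Thresholding Pursuit

Throughout, $1\le s\le\beta\le N$. The *least squares fit of $y$ on $V$* is the minimizer of $\|y-Az\|$ over all $z$ with $\operatorname{supp}(z)\subseteq V$. Under our hypotheses, every fit that occurs is unique.

---

**Algorithm:** Compressive Hard Thresholding Pursuit (CHTP) [6].

Input: $A$, $y$, $s$ and $\beta$.

**S1.** Choose an $s$-sparse vector $x^0\in\mathbb R^N$.

**S2.** For $n=0,1,2,\dots$, compute

$$\begin{aligned}
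U^{n+1}&:=\mathcal L_\beta\big(x^n+A^\top(y-Ax^n)\big),\\
u^{n+1}&:=\text{the least squares fit of }y\text{ on }U^{n+1},\\
T^{n+1}&:=\mathcal L_s(u^{n+1}),\\
x^{n+1}&:=\text{the least squares fit of }y\text{ on }T^{n+1}.
\end{aligned}$$

Output: the $s$-sparse iterates $x^n$.

---

As in [6], we take $T^{n+1}\subseteq U^{n+1}$. This only concerns ties among zero entries of $u^{n+1}$, and Remark 3.1 shows that the results hold however ties are broken. The choice $\beta=s$ gives HTP.

## 3. Convergence analysis

**Definition 3.1.** [1, 5] *The restricted isometry constant of $A$ of order $k$ is*

$$\delta_k:=\max_{|V|\le k}\|A_V^\top A_V-I\|_{2\to2},$$

*where $\|\cdot\|_{2\to2}$ is the spectral norm.*

Thus $\delta_k$ is nondecreasing in $k$, and the eigenvalues of $A_V^\top A_V$ lie in $[1-\delta_k,1+\delta_k]$ whenever $|V|\le k$. Applying the definition to the set $V\cup\operatorname{supp}(z)$ gives

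$$\|((I-A^\top A)z)_V\|\le\delta_k\|z\|\qquad\text{if }|V\cup\operatorname{supp}(z)|\le k. \tag{3.1}$$

The first lemma handles both selections. It combines the selection argument of [5] with the averaging used in [8].

**Lemma 3.1.** *Let $z,w\in\mathbb R^N$ and $\theta\ge0$. Let $M,J$ be disjoint index sets such that $|M|\le\theta|J|$, $w_J=0$, and $|z_i|\le|z_j|$ for all $i\in M$ and $j\in J$. Then*

$$\|w_M\|\le\sqrt{1+\theta}\,\|(z-w)_{M\cup J}\|.$$

*Proof.* The assumptions give $\|z_M\|\le\sqrt\theta\,\|z_J\|=\sqrt\theta\,\|(z-w)_J\|$. Hence

$$\|w_M\|\le\|(z-w)_M\|+\sqrt\theta\,\|(z-w)_J\|,$$

and the Cauchy–Schwarz inequality in $\mathbb R^2$ gives the claim. □

The second lemma handles both fits. It applies the estimate of [5] only after the noise has been split off. For $t\ge0$, define the norm

$$\|z\|_{V,t}:=\big(\|z\|^2+t\|z_V\|^2\big)^{1/2}.$$

**Lemma 3.2.** *Let $y=Aw+e'$, where $w$ is $s$-sparse. Suppose that $|V|=k$ and $\delta_{s+k}<1$, and let $v$ be the least squares fit of $y$ on $V$. Then, for every $t\ge0$,*

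$$\|v-w\|_{V,t}\le\sqrt{\frac{1+t\delta_{s+k}^2}{1-\delta_{s+k}^2}}\;\|w_{\overline V}\|+\sqrt{\frac{1+t}{1-\delta_k}}\;\|e'\|.$$

*Proof.* Since $A_V$ is injective, the fit is unique and linear in the data. Thus $v=v'+f$, where $v'$ and $f$ are the fits on $V$ of $Aw$ and $e'$, respectively.

Put $h:=v'-w$. The normal equations read $(A^\top Ah)_V=0$, so (3.1) gives $\|h_V\|\le\delta_{s+k}\|h\|$. Consequently,

$$\|h\|_{V,t}^2\le(1+t\delta_{s+k}^2)\|h\|^2,\qquad \|w_{\overline V}\|^2=\|h\|^2-\|h_V\|^2\ge(1-\delta_{s+k}^2)\|h\|^2.$$

The vector $Af$ is an orthogonal projection of $e'$, and $f$ is supported on $V$. Hence

$$\|f\|_{V,t}^2=(1+t)\|f\|^2,\qquad \|e'\|^2\ge\|Af\|^2\ge(1-\delta_k)\|f\|^2.$$

Now apply the triangle inequality to $v-w=h+f$. □

The error bound follows by applying these lemmas to the four steps of an iteration.

**Theorem 3.1.** *Let $x\in\mathbb R^N$, $e\in\mathbb R^m$, $y=Ax+e$ and $S:=\mathcal L_s(x)$. If*

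$$\delta_{2s+\beta}<\frac{\sqrt6-\sqrt2}{2}, \tag{3.2}$$

*then the CHTP iterates, started from any $s$-sparse $x^0$, satisfy*

$$\|x^n-x_S\|\le\rho_*^n\|x^0-x_S\|+\tau_*\frac{1-\rho_*^n}{1-\rho_*}\|Ax_{\overline S}+e\|, \tag{3.3}$$

*where*

$$\rho_*:=\frac{\sqrt2\,\delta_{2s+\beta}}{\sqrt{(1-\delta_{s+\beta}^2)(1-\delta_{2s}^2)}}<1,$$

$$\tau_*:=\sqrt{\frac{2}{(1-\delta_{s+\beta})(1-\delta_{2s}^2)}}+\sqrt{\frac{2}{(1-\delta_\beta)(1-\delta_{2s}^2)}}+\frac1{\sqrt{1-\delta_s}}.$$

*Proof.* Put $w:=x_S$ and $e':=Ax_{\overline S}+e$, so that $y=Aw+e'$. Fix $n$, write $U,u,T$ for $U^{n+1},u^{n+1},T^{n+1}$, and let $g:=x^n+A^\top(y-Ax^n)$. Since $g-w=(I-A^\top A)(x^n-w)+A^\top e'$, Definition 3.1 and (3.1) give

$$q:=\|(g-w)_{S\cup U}\|\le\delta_{2s+\beta}\|x^n-w\|+\sqrt{1+\delta_{s+\beta}}\,\|e'\|. \tag{3.4}$$

Let $J:=T\setminus S$. As $|S|=|T|$, the set $S\setminus T$ has $|J|$ elements. It is the disjoint union of $M_1:=S\setminus U$ and $M_2:=(S\cap U)\setminus T$, the indices lost in the first and in the second selection. Hence

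$$|M_1|=(1-t)|J|,\qquad |M_2|=t|J|\qquad\text{for some }t\in[0,1].$$

Every index in $J$ passed both selections, and $w_J=0$. Lemma 3.1 therefore applies with $(z,M,\theta)=(g,M_1,1-t)$ and with $(z,M,\theta)=(u,M_2,t)$. This yields

$$\|w_{\overline U}\|=\|w_{M_1}\|\le\sqrt{2-t}\;q \tag{3.5}$$

and, because $u$ vanishes outside $U$,

$$\|w_{\overline T}\|^2=\|w_{M_1}\|^2+\|w_{M_2}\|^2\le\|w_{\overline U}\|^2+(1+t)\|(u-w)_U\|^2=\|u-w\|_{U,t}^2. \tag{3.6}$$

Bound the last norm by Lemma 3.2 and insert (3.5). By (3.2) we have $\delta_{s+\beta}^2\le\frac12$, so $(2-t)(1+t\delta_{s+\beta}^2)\le(2-t)(1+t/2)\le2$. Thus

$$\|w_{\overline T}\|\le\sqrt{\frac{2}{1-\delta_{s+\beta}^2}}\;q+\sqrt{\frac2{1-\delta_\beta}}\;\|e'\|. \tag{3.7}$$

Finally, Lemma 3.2 with $V=T$ and weight $0$ gives

$$\|x^{n+1}-w\|\le\frac{\|w_{\overline T}\|}{\sqrt{1-\delta_{2s}^2}}+\frac{\|e'\|}{\sqrt{1-\delta_s}}\le\rho_*\|x^n-w\|+\tau_*\|e'\|,$$

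where the second inequality uses (3.7) and (3.4). With $d:=\delta_{2s+\beta}$, we have $\rho_*\le\sqrt2\,d/(1-d^2)$, which is less than $1$ by (3.2). Induction on $n$ gives (3.3). □

The main theorem of [6], with its original hypothesis and constants, is a direct consequence.

**Corollary 3.1.** [6, Theorem 3.1] *Let $y=Ax+e$ and $S:=\mathcal L_s(x)$. If*

$$\delta_{2s+\beta}<\sqrt{\frac1{\sqrt{4+\sqrt5}+2}}, \tag{3.8}$$

*then (3.3) holds with $\rho_*$ and $\tau_*$ replaced by*

$$\rho:=\sqrt{\frac{\delta_{2s+\beta}^2\big(2+(\sqrt5+1)\delta_{s+\beta}^2\big)}{(1-\delta_{s+\beta}^2)(1-\delta_{2s}^2)}}<1,$$

$$\tau:=\sqrt{\frac{2+(\sqrt5+1)\delta_{s+\beta}^2}{(1-\delta_{s+\beta})(1-\delta_{2s}^2)}}+\frac{(\sqrt5+1)\sqrt{1+\delta_\beta}}{2(1-\delta_{s+\beta})\sqrt{1-\delta_{2s}^2}}+\frac{\sqrt{1+\delta_s}}{1-\delta_{2s}}.$$

*Proof.* For $d:=\delta_{2s+\beta}$, condition (3.8) is equivalent to $\sqrt5\,d^4+4d^2<1$. This implies $d<\frac12$, hence (3.2), and it also gives

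$$\rho^2\le\frac{d^2\big(2+(\sqrt5+1)d^2\big)}{(1-d^2)^2}<1.$$

Clearly $\rho_*\le\rho$. Moreover, $\tau_*\le\tau$ term by term, since $\sqrt2<(\sqrt5+1)/2$ and $(1-\delta_k)^{-1/2}\le(1-\delta_{s+k})^{-1}$ for $k=s,\beta$. The right side of (3.3) is nondecreasing in both constants, because $(1-\rho_*^n)/(1-\rho_*)=\sum_{j=0}^{n-1}\rho_*^j$. □

For sparse signals and exact data, the second term in (3.3) vanishes.

**Corollary 3.2.** *If $x$ is $s$-sparse, $y=Ax$ and (3.2) holds, then the CHTP iterates satisfy $\|x^n-x\|\le\rho_*^n\|x^0-x\|$.*

**Remark 3.1.** Suppose that ties are broken so that $T\not\subseteq U$. Then $T$ contains an index at which $u$ is zero, so $u_{\overline T}=0$ and $\|w_{\overline T}\|\le\|u-w\|$. Lemma 3.1 with $z=g$, $M=S\setminus U$, $J=U\setminus S$ and $\theta=1$ gives $\|w_{\overline U}\|\le\sqrt2\,q$. These are the conclusions of (3.5) and (3.6) with $t=0$, and the rest of the proof is unchanged.

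**Remark 3.2.** For Corollary 3.1 alone, the sizes of $M_1$ and $M_2$ need not be tracked. Taking $\theta=1$ in both uses of Lemma 3.1 replaces the first numerator $2$ in (3.7) by $2+2\delta_{s+\beta}^2$, which is still at most $2+(\sqrt5+1)\delta_{s+\beta}^2$. This version gives the threshold $\sqrt{\sqrt5-2}$, the number obtained for SP in [9]. The further gain in (3.2) comes from the identity $|M_1|+|M_2|=|J|$.

## 4. Numerical comparison

All four constants are nondecreasing in each restricted isometry constant that they involve. Replacing each of these by an upper bound $d<1$ for $\delta_{2s+\beta}$ gives the values in Table 1. They are rounded evaluations of the formulas, not simulation results.

**Table 1.** Constants of [6] and of Theorem 3.1. A dash means that $d$ is outside the range (3.8).

| $d$ | $\rho$ | $\rho_*$ | $\tau$ | $\tau_*$ |
|---|---|---|---|---|
| 0.2 | 0.304 | 0.295 | 5.30 | 4.35 |
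| 0.3 | 0.499 | 0.466 | 6.29 | 4.74 |
| 0.4 | 0.756 | 0.673 | 7.69 | 5.28 |
| 0.5 | – | 0.943 | – | 6.03 |

## 5. Conclusions

The convergence theorem of [6] follows from one selection estimate and one least squares estimate, each applied twice. Splitting off the noise by linearity keeps all bounds explicit. Comparing both selections with the same set of wrong indices replaces the sharp hard thresholding bound, and it raises the admissible bound on $\delta_{2s+\beta}$ from about $0.4716$ to about $0.5176$. We do not claim that this threshold is optimal. For $\beta=s$, the weaker condition $\delta_{3s}<1/\sqrt3$ is already known to suffice [5].
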